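# A Sharp Threshold for the Discretization of the Signed Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the finite-time convergent signed gradient flow (SGF) can be followed by a discrete algorithm. For smooth strongly convex functions on $\mathbb R^n$, the answer changes exactly at the condition number
$$\kappa_n=\frac{\sqrt{\lceil n/2\rceil}+1}{\sqrt{\lceil n/2\rceil}-1}.$$
For $\kappa\le\kappa_n$, solutions are unique and the Euler scheme converges uniformly over the class, at a polynomial rate if $\kappa<\kappa_n$. For $\kappa>\kappa_n$, no finite number of queries suffices to approximate the trajectory to a certain constant accuracy. This holds even for randomized algorithms that see all derivatives of a $C^\infty$ objective. In the same regime, Filippov solutions can branch, and the Euler scheme can approach the set of solutions arbitrarily slowly.

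## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a cost function. The $q$-signed gradient flow ($q$-SGF) of Romero and Benosman [13] is
$$\dot x=-c\,\|\nabla f(x)\|_1^{\frac1{q-1}}\operatorname{sign}(\nabla f(x)),\qquad c>0,\quad q\in(1,\infty].\tag{1}$$
If $f$ is strongly convex and $q>2$, its solutions reach the minimizer in finite time. Its forward Euler discretization has the form
$$x_{k+1}=x_k-\eta_k\operatorname{sign}(\nabla f(x_k)).\tag{2}$$

Zhang, Benosman and Romero [16] transfer the finite-time guarantee to (2) through a closeness theorem: for small enough steps, the iterates stay near the flow. They point out that this theorem does not say how small the steps must be. We therefore ask: *how many gradient evaluations does it take to follow the signed flow to a given accuracy?*

### 1.1 Contribution

We show that the answer is governed by $\kappa_n$, where $\kappa_1=\kappa_2=\infty$.

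| Condition number | Filippov solutions | Queries needed for accuracy $\varepsilon$ |
|---|---|---|
| $\kappa<\kappa_n$ | unique | polynomial in $1/\varepsilon$, using (2) |
| $\kappa=\kappa_n$ | unique | finite, using (2) |
| $\kappa>\kappa_n$ | can branch | infinite for $\varepsilon\le\varepsilon_0(n,\kappa)$, for every algorithm |

The threshold is small: $\kappa_3=3+2\sqrt2$, $\kappa_7=3$, $\kappa_{17}=2$, and $\kappa_n-1\sim\sqrt{8/n}$. Above it, the closeness theorem of [16] admits no rate, even with constants that depend on $f$. Minimizing these functions remains easy; the lower bounds concern the trajectory.

The quantity $n/2$ comes from two separate requirements. One group of moving coordinates is needed to drive another coordinate off its switching surface. A second group of the same size is needed to pass on an error with gain greater than one.

### 1.2 Related Work

The closeness theorem of [16] rests on the results of Sanfelice and Teel [14], which place each discrete solution near some continuous one, without a rate. Classical rates for differential inclusions use hypotheses such as one-sided Lipschitz continuity [5], which (1) generally lacks.

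Ma, Wu and E [9] obtain the flow with $q=\infty$ as a limit of RMSprop and Adam. Leplat et al. [7] prove existence and an energy identity, and classify crossing and sliding at a regular switching surface. Anikin et al. [1] find sharp diagonal-dominance thresholds for a different problem, sign-based box splitting. To our knowledge, neither the threshold $\kappa_n$ nor a query lower bound for following (1) has appeared before.

Uniqueness for linear relay systems is studied in [8]. Branching through an accumulation of switches is known for relay systems [12] and for oblique reflection problems [3]. Our geometric sequence of cycles follows that idea. Ohta and Sturm [11] show that gradient flows of convex functions in normed spaces need not contract, and record a nonsmooth example of non-uniqueness in $\ell_\infty$. Our maximum-norm comparison and repeated averaging are in the spirit of chaotic relaxation [4]. The main external tool is the $C^{1,1}$ extension theorem of Wells and Le Gruyer [15, 6].

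## 2 Preliminaries: The Signed Flow and Its Approximate Solutions

We write $|\cdot|$ for the Euclidean norm, $v_I$ for the restriction of $v$ to an index set $I$, and $\mathbf 1$ for the all-ones vector.

**Assumption 1 (Function Class).** The function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Its minimizer is $x^\star$, its minimum is $f^\star$, and $\kappa=L/\mu$.

Multiplying $f$ by a positive constant only changes $c$. We may thus take $\mu=1-\rho$ and $L=1+\rho$, where $\rho=\frac{\kappa-1}{\kappa+1}$. The resulting class $\mathcal F_n(\kappa)$ consists of the functions
$$f(x)=\tfrac12|x|^2-h(x)\quad\text{with }\nabla h\text{ $\rho$-Lipschitz}.$$
Throughout, $d=\lceil n/2\rceil-1$, so that
$$\kappa\le\kappa_n\iff\rho^2(d+1)\le1 .$$

Since $\nabla f$ is a homeomorphism, every completion of the zero entries of $\operatorname{sign}\nabla f(x)$ by $\pm1$ occurs on open sets arbitrarily near $x$. For $q=\infty$ and $c=1$, the Filippov inclusion of (1) is therefore
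$$\dot x\in-\operatorname{Sign}(\nabla f(x)),\tag{3}$$
where $\operatorname{Sign}$ acts coordinatewise and $\operatorname{Sign}(0)=[-1,1]$. Other values of $q$ and $c$ only reparametrize time. The *orbit* of a solution, meaning the closure of its image, is unaffected, so we work with (3).

Along (3), we have $\frac{\mathrm d}{\mathrm dt}f=-\|\nabla f\|_1\le-\sqrt{2\mu(f-f^\star)}$. Every solution thus reaches $x^\star$ by time $\sqrt\kappa\,|x_0-x^\star|$ and stays there.

**Definition 1 ($e$-solution).** Let $e\ge0$. A Lipschitz curve is an *$e$-solution* if, for almost every $t$ and all $i$, we have $|\dot x_i|\le1$, and $\dot x_i=-\operatorname{sign}\partial_if(x)$ whenever $|\partial_if(x)|>e$.

**Example 1.** The $0$-solutions are the solutions of (3). If $|\nabla\tilde f-\nabla f|\le e$, solutions for $\tilde f$ are $e$-solutions for $f$. If $0\le\eta_k\le\eta$, the polygon that visits the iterates (2) at the times $t_k=\sum_{j<k}\eta_j$ is a $2\sqrt n\,\eta$-solution. If these times stay bounded, we continue the polygon by an exact solution.

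**Definition 2 (Query Complexity).** An algorithm receives $x_0$ and adaptively queries points. Each answer may be any information determined by $f$ on arbitrarily small neighborhoods of the query. The algorithm *follows the flow to accuracy $\varepsilon$* if it outputs a set within Hausdorff distance $\varepsilon$ of the orbit of some solution from $x_0$.

We will use two basic facts. The first is standard and is proved in Appendix A.

**Lemma 1 (Compactness).** Let $f_j\to f$ in $C^1_{\rm loc}$ within $\mathcal F_n(\kappa)$. Let $x^j$ be $e_j$-solutions for $f_j$, with $e_j\to0$ and bounded initial points. Then a subsequence converges uniformly on $[0,\infty)$ to a solution for $f$.

For two curves $x,x'$, we write
$$\delta=x'-x,\qquad g=\nabla f(x),\qquad g'=\nabla f(x'),\qquad u=\delta-(g'-g).$$
Then $|u|\le\rho|\delta|$.

**Lemma 2 (Comparison).** Let $x,x'$ be $e$-solutions on $[t_0,t_1]$, let $I$ be an index set, and put $U=\|\delta_I\|_\infty$.

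(a) For almost every $t$ with $\dot U>0$, each $i\in I$ with $|\delta_i|=U$ satisfies $|\delta_i|\le|u_i|+2e$.

(b) If $\rho^2|I|<1$ and $|\delta_{I^c}|\le D$ throughout, then
$$U(t)\le\max\Big\{U(t_0),\ \frac{D+2e}{1-\rho\sqrt{|I|}}\Big\}.$$

*Proof.* Almost everywhere, $\frac{\mathrm d}{\mathrm dt}|\delta_i|=\dot U$ for every maximizing $i$. Suppose that $\delta_i>0$ and $\dot\delta_i>0$. Then $\dot x_i'>-1$ and $\dot x_i<1$, so $g_i'\le e$ and $g_i\ge-e$. Hence $\delta_i-u_i\le2e$. The case $\delta_i<0$ is symmetric and the case $\delta_i=0$ is trivial, which proves (a). By (a), $U$ can increase only when $U\le\rho\sqrt{|I|}\,U+D+2e$, which gives (b). ∎

## 3 Closeness of the Discretization Below the Threshold

**Theorem 1 (Closeness).** Let $\kappa\le\kappa_n$ and $f\in\mathcal F_n(\kappa)$. Then (3) has exactly one solution $x(\cdot)$ from each $x_0$. If $|x_0-x^\star|\le1$ and $0\le\eta_k\le\eta\le1$, then
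$$\sup_k|x_k-x(t_k)|\le\omega(\eta),$$
where $\omega$ depends only on $n,\kappa$, and $\omega(\eta)\to0$ as $\eta\to0$. If $\kappa<\kappa_n$, one can take $\omega(\eta)=C\eta^\gamma$ with $C,\gamma>0$ depending only on $n,\kappa$.

Lemma 2 controls the error while at least $d+1$ partial derivatives are large. The next two lemmas cover the remaining situation. In both, $\kappa\le\kappa_n$, $K$ is a set of $d$ indices, and $Y$ is its complement. Constants $C$ depend only on $n$ and $\kappa$.

Let $\hat x$ minimize $f$ among the points that agree with $x$ on $K$, and set $V_K(x)=f(x)-f(\hat x)$. Smoothness and strong convexity give
$$\frac{|g_Y|^2}{2L}\le V_K(x)\le\frac{|g_Y|^2}{2\mu}.\tag{4}$$

**Lemma 3 (Absorption).** Let $\nu=1-\rho\sqrt{d/(1-\rho^2)}$. Then $\nu\ge0$, with $\nu>0$ if $\kappa<\kappa_n$. Along any $e$-solution,
$$\dot V_K\le-\nu\sqrt{2\mu V_K}+2ne .$$

*Proof.* The sign of $\nu$ is that of $1-\rho^2(d+1)$. By the envelope theorem, $p=\nabla V_K(x)$ equals $\nabla f(x)-\nabla f(\hat x)$, so $p_Y=g_Y$. The vector $\xi=x-\hat x$ is supported on $Y$, and $|p-\xi|\le\rho|\xi|$. Therefore
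$$|p_K|^2\le\rho^2|\xi|^2-(|\xi|-|g_Y|)^2\le\frac{\rho^2}{1-\rho^2}|g_Y|^2 .$$
Also $g_i\dot x_i\le-|g_i|+2e$ and $|\dot x_K|\le\sqrt d$. Thus $\dot V_K\le-\nu|g_Y|+2ne$, and (4) completes the proof. ∎

**Lemma 4.** Let $x,x'$ be $e$-solutions with $e,|g_Y|,|g'_Y|\le E$ for all $t\ge t_0$. Then $|\delta(t)|\le C(|\delta(t_0)|+E)$ for all $t\ge t_0$.

*Proof.* We have $|\delta_Y-u_Y|\le2E$. Let $U=\|\delta_K\|_\infty$, with $U=0$ if $d=0$. When $\dot U>0$, take a maximizing $i\in K$ and put $J=Y\cup\{i\}$. By Lemma 2(a),
$$|\delta_J|\le\rho|\delta|+4E,\qquad\text{while}\qquad|\delta|^2\le|\delta_J|^2+(d-1)U^2\le d\,|\delta_J|^2 .$$
Since $\rho\sqrt d<1$, the quantity $U$ can increase only when $U\le4E/(1-\rho\sqrt d)$. The claim follows from $|\delta|\le\sqrt d\,U+\rho|\delta|+2E$. ∎

*Proof of Theorem 1.* **Uniqueness.** It suffices to show that two solutions that agree at $t_0$ agree a little longer.

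If at most $d$ partial derivatives are nonzero at $x(t_0)$, choose $K$ to contain their indices. Lemma 3 gives $g_Y=g_Y'=0$ thereafter, and Lemma 4 gives $\delta=0$.

Otherwise, $d+1$ coordinates move identically in both solutions for a short time. Let $I$ be the set of the others, so that $|I|\le d+1$, and let $U=\|\delta_I\|_\infty$. Suppose that $U>0$ and $\dot U>0$. By Lemma 2(a), $|u_i|\ge U$ for every maximizing $i$.

- If all $i\in I$ are maximizing, then $|u|\ge|\delta|$, which contradicts $\rho<1$.
- If not, then $|\delta|<\sqrt{d+1}\,U$, so $|u|<U$, again a contradiction.

Hence $U$ remains zero.

**Uniform convergence.** Normalize $x^\star=0$ and $f^\star=0$. The class is then compact in $C^1_{\rm loc}$. If no modulus $\omega$ existed, Lemma 1 and Example 1 would give a limit function with two different solutions from one point.

**Rate.** Let $\kappa<\kappa_n$, let $x'$ be the Euler polygon, and set $e=2\sqrt n\,\eta>0$. Let $G(t)$ be the $(d+1)$-st largest of the numbers $|g_i|$ along the exact solution, and put
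$$D=|\delta|+e,\qquad \Phi=\min_K\sqrt{V_K(x)}.$$
By (4), $G/2\le\Phi\le\sqrt{n/(2\mu)}\,G$. Also $\Phi(0)\le1$.

Set $T_0=0$. As long as $G(T_j)\ge8D(T_j)$, set $T_{j+1}=T_j+G(T_j)/(4\sqrt n)$. On $[T_j,T_{j+1}]$, the $d+1$ partial derivatives that were largest at $T_j$ keep the same signs along both curves and exceed $e$ in magnitude. The corresponding entries of $\delta$ are thus constant. Lemma 2(b) gives $D\le A\,D(T_j)$ on this interval, for some $A=A(n,\kappa)>1$.

Lemma 3 for the exact solution shows that each $\sqrt{V_K}$ decreases at rate at least $\nu\sqrt{\mu/2}$ until it vanishes. Hence $\Phi(T_{j+1})\le\alpha\Phi(T_j)$ with $\alpha=1-\nu\mu/(4n)$. Since $D\ge e$, the process stops at some index $J$. For $j<J$,
$$D(T_j)\le\min\{A^je,\alpha^j\}\le e^\gamma,\qquad\gamma=\frac{\log(1/\alpha)}{\log(A/\alpha)} .$$
Thus $D\le Ce^\gamma$ on $[0,T_J]$, and $G(T_J)<8D(T_J)$.

Let $K$ index the $d$ largest $|g_i|$ at time $T_J$. Then $|g_Y|$ and $|g_Y'|$ are at most $Ce^\gamma$ at that time. By Lemma 3 and (4), they remain so with a larger $C$. Lemma 4 now bounds the error for all later times. ∎

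**Remark 1.** Taking $\lceil\sqrt\kappa/\eta\rceil$ equal steps gives the first two rows of the table. The theorem also covers the Euler scheme for finite $q$, where $\eta_k=\eta c\|\nabla f(x_k)\|_1^{1/(q-1)}$. These steps are $O(\eta)$ while the iterates stay within distance one of the orbit, and for small $\eta$ they do so by induction on $k$.

## 4 Lower Bounds Above the Threshold

**Theorem 2 (Infinite Query Complexity).** Let $n\ge3$ and $\kappa>\kappa_n$. There is $\varepsilon_0=\varepsilon_0(n,\kappa)>0$ with the following property. For every $N$ and every randomized algorithm making at most $N$ queries, there is a $C^\infty$ function $f\in\mathcal F_n(\kappa)$ with $|x^\star|\le1$ such that:

- the solution from $x_0=0$ is unique;
- the algorithm follows it to accuracy $\varepsilon_0$ with probability less than $2/3$.

**Theorem 3 (Failure for a Fixed Function).** Let $n\ge3$ and $\kappa>\kappa_n$.

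(a) For some $f\in\mathcal F_n(\kappa)$, the flow has two different solutions from $0$.

(b) Let $\varphi(\eta)\to0$ as $\eta\to0$. There are $f\in\mathcal F_n(\kappa)$ and a sequence of stepsizes $\eta\to0$ along which the constant-step Euler polygon $X_\eta$ from $0$ satisfies
$$\sup_{t\le1}|X_\eta(t)-x(t)|\ge\varphi(\eta)\quad\text{for every solution $x$ of (3) from $0$.}$$

**Remark 2.** The closeness theorem of [16] is worded for any Filippov solution. By part (a), it must be read as closeness to *some* solution, which is what [14] provides. By part (b), that statement cannot be given a rate. The bounds of [16] on function values are not affected.

Both theorems come from one family of examples. Write $x=(z,y)$ with $z\in\mathbb R^d$. Let $\mathcal H(\rho)$ be the set of functions $h$ with $\rho$-Lipschitz gradient, $h(0)=0$ and $\nabla h(0)=0$. For such $h$, define
$$f[h](x)=\tfrac12|x|^2-9n\langle\mathbf 1,z\rangle-h(x).$$
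On $[-2,2]^n$, all $z$-derivatives of $f[h]$ are negative. Every solution and every Euler polygon from $0$ therefore has $z(t)=t\mathbf 1$ for $t\le2$.

**Proposition 1 (Hard Instances).** Let $n\ge3$ and $1/\sqrt{d+1}<\rho<1$. There is $\Delta\in(0,1]$ such that, for every $M$, there are $h_0,\dots,h_M\in\mathcal H(\rho)$ and disjoint compact intervals $J_1,\dots,J_M\subset(0,1)$ with these properties:

1. For $m\ge1$, we have $h_m(x)=h_0(x)$ whenever $z_1\notin J_m$.
2. For $m\ge1$, any solutions $x^0$ and $x^m$ from $0$ for $f[h_0]$ and $f[h_m]$ satisfy $\|x^m(1)-x^0(1)\|_\infty\ge\Delta$.
3. $\sup|\nabla h_1-\nabla h_0|\to0$ as $M\to\infty$.

We prove this in Section 5. We also need two standard tools, proved in Appendix A.

**Lemma 5.** If $f\in\mathcal F_n(\kappa)$ has a Lipschitz Hessian, then solutions of (3) are unique.

**Lemma 6 (Gluing).** For each $\chi>0$ there is $\beta\in(0,1)$ as follows. Let $h,\tilde h$ have $\rho'$-Lipschitz gradients with $\rho'\le1$, let $r>0$, and suppose that
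$$|\tilde h(x^\circ)-h(x^\circ)|\le(\beta r)^2,\qquad|\nabla\tilde h(x^\circ)-\nabla h(x^\circ)|\le\beta r .$$
Then $h+\psi\cdot(\tilde h-h)$ has a $(\rho'+\chi)$-Lipschitz gradient. Here $\psi$ is a fixed smooth function of $(x-x^\circ)/r$ with values in $[0,1]$. It equals $1$ on the *inner ball* $B(x^\circ,\beta r)$ and $0$ outside $B(x^\circ,r)$.

*Proof of Theorem 2.* Assume $N\ge1$ and take $M=4N$. We first separate the orbits. For $t\le2$,
$$\|x^0(t)-x^m(1)\|_\infty\ge\max\{|t-1|,\ \Delta-|t-1|\}\ge\Delta/2 .$$
For $t\ge2$, we have $f[h_0](x^0(t))\le4n-18nd\le-14nd$. On the other hand, $f[h_0]\ge-13.5\,nd$ on $[-\frac32,\frac32]^n$. Since $x^m(1)\in[-1,1]^n$, the distance is at least $1/2$ for these $t$. The two orbits are thus at Hausdorff distance at least $\Delta/2$.

Convolve the functions $f[h_m]$ with a common symmetric mollifier of small radius, and call the results $f_m$. They belong to $\mathcal F_n(\kappa)\cap C^\infty$ and have unique solutions by Lemma 5. For a small enough radius, the differences $f_m-f_0$ are supported in disjoint closed slabs. By Lemma 1, we can also ensure that the orbits of $f_m$ and $f_0$ are more than $\Delta/3$ apart for every $m\geq1$.

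Run the algorithm on $f_0$. Each query lies in at most one slab, so some slab $m$ is queried with probability at most $N/M=1/4$. Outside this event, the run on $f_m$ with the same random seed has the same output. That output cannot be within $\Delta/6$ of both orbits. The two success probabilities therefore sum to at most $5/4$, and one of them is at most $5/8$.

Finally, all minimizers lie within distance $R=(9n\sqrt d+1)/(1-\rho)$ of the origin. Using $R^{-2}f_m(R\,\cdot)$ in place of $f_m$ gives the theorem with $\varepsilon_0=\Delta/(6R)$. ∎

*Proof of Theorem 3.* (a) Let $M\to\infty$. By compactness and property 3, the functions $h_0$ and $h_1$ have a common limit $h$ along a subsequence. Lemma 1 and property 2 give two solutions for $f[h]$ that differ at time $1$.

(b) Choose $\rho'\in(1/\sqrt{d+1},\rho)$ and $\chi_j>0$ with $\sum_j\chi_j\le\rho-\rho'$. We use Proposition 1 with $\rho'$. Start from $h^{(0)}=0$ and $r_0=1$.

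Given $h^{(j)}$ and $r_j$, take $\beta$ from Lemma 6 for $\chi_j$, and set $T_j=\beta r_j/\sqrt n$. Choose a stepsize $\eta^{(j)}<2^{-j}$ with $\varphi(\eta^{(j)})\le\Delta T_j/4$, and then $M>1+1/\eta^{(j)}$. For each $m=0,\dots,M$, form a candidate by gluing $T_j^2h_m(\cdot/T_j)$ into $h^{(j)}$ on $B(0,r_j)$.

Up to time $T_j$, all solutions and polygons stay in the inner ball. The polygon $X$ for candidate $0$ uses fewer than $M$ gradients in this time. By property 1, it is also the polygon of some candidate $m\ge1$. By property 2, for one of these two candidates every solution satisfies $|x(T_j)-X(T_j)|\ge\Delta T_j/2$. Call that candidate $h^{(j+1)}$.

By Lemma 1, we can choose $r_{j+1}<\min\{r_j/2,\eta^{(j)}\}$ so small that every $2r_{j+1}$-solution for $f[h^{(j+1)}]$ from $0$ satisfies $|x(T_j)-X(T_j)|\ge\Delta T_j/4$.

The limit $h$ of the $h^{(j)}$ lies in $\mathcal H(\rho)$. It equals $h^{(j+1)}$ outside $B(0,r_{j+1})$, and their gradients differ by at most $2r_{j+1}$ everywhere. Up to time $T_j$, the only node of $X$ in that ball is $0$, where the two gradients agree. So $X$ is also the polygon for $f[h]$, while every solution for $f[h]$ is a $2r_{j+1}$-solution for $f[h^{(j+1)}]$. This proves the bound at every $\eta^{(j)}$. ∎

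## 5 Construction of the Hard Instances

We now prove Proposition 1. We may assume $n=2d+1$, so that $y\in\mathbb R^{d+1}$. For even $n$, the functions $h_m$ ignore the last coordinate, which then stays at zero.

By decreasing $\rho$, we may also assume $\rho\sqrt d<1$. Put $\rho_0=1/\sqrt{d+1}$, and fix $\sigma\in(0,1)$ and $\lambda\in(1,2)$ such that
$$\rho_1:=(1+\sigma)\big(\lambda^2+(\lambda-1)^2\big)\rho_0<\rho .$$

We first design a switching pattern that amplifies timing errors. We then realize it by a function, and show that every solution obeys the intended amplification rule.

### 5.1 An Amplifying Schedule

Each coordinate $y_i$ has a continuous *reserve* $R_i(t)\ge0$, which will equal $-\partial_{y_i}f$ along a reference solution. The coordinate is *active* when $R_i>0$. A *schedule* pushes at most one coordinate at a time and has finitely many switches. The reserves evolve by
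$$\dot R_i=\begin{cases}\sigma&\text{if $i$ is pushed,}\\-1&\text{if $i$ is active and not pushed,}\\0&\text{otherwise.}\end{cases}$$

A *release* is a time at which we start pushing an inactive coordinate. Each period of activity carries a number $\tau_i$, called its *lead*. It will be the amount by which a perturbed solution is ahead of the reference in coordinate $i$. If $i$ is released while the set $F$ is active, its lead is
$$\tau_i=\frac\lambda d\sum_{j\in F}\tau_j.\tag{5}$$
This rule can increase the largest lead only when nearly all other coordinates are active. The next lemma obtains a gain from an active set of any size.

**Lemma 7 (Amplification).** For $1\le k\le d$ there is $\Lambda_k\ge\lambda/k$ as follows. Let $|F|=k$, $i\notin F$ and $T>0$. Suppose that initially exactly $F$ is active, with reserves exceeding $T$. There is a schedule of duration $T$, called the *routine* $(F,i)$, which never pushes $F$ and ends with exactly $F\cup\{i\}$ active. Its last release is that of $i$, with
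$$\tau_i=\Lambda_k\sum_{j\in F}\tau_j .$$

*Proof.* We use downward induction on $k$. For $k=d$, wait for time $T/2$ and then push $i$.

Let $k<d$, choose $i'\notin F\cup\{i\}$, and write $S=\sum_{j\in F}\tau_j$. For the moment, treat the reserves of $F$ as infinite. Wait for one unit of time and push $i$ for one unit. Its lead is then $v_0S$, where $v_0=\lambda/d$.

Now repeat the following handover. Let $a\in\{i,i'\}$ be the only active coordinate outside $F$, with reserve $R$ and lead $v_lS$. Let $b$ be the other element of $\{i,i'\}$. Run the routine $(F\cup\{a\},b)$ for time $R/2$, and then push $b$ for time $R$. At the end, $b$ is the only active coordinate outside $F$. Its lead is $v_{l+1}S$, where
$$v_{l+1}=\Lambda_{k+1}(1+v_l)\ge\frac{\lambda(1+v_l)}{k+1}.$$

It follows that $\liminf v_l\ge\lambda/(k+1-\lambda)>\lambda/k$. Stop at an even $l$ with $v_l\ge\lambda/k$, and set $\Lambda_k=v_l$. Finally, rescale time so that the total duration is $T$. The actual reserves of $F$ then stay positive. ∎

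Every release in a routine is *isolated* in the following sense. On a short interval around it, nothing is pushed before the release, only the released coordinate is pushed after it, and no other change of activity occurs.

Set $\Lambda=\Lambda_1>1$. A *cycle* starts with a single active coordinate $a\in\{1,2\}$, the *carrier*, with some reserve $R$. Let $b$ be the other element of $\{1,2\}$. Run the routine $(\{a\},b)$ for time $R/2$, and then push $b$ until its reserve is $\Lambda R$.

After the routine, the reserve of $b$ is at most $\sigma R/2$. The final push thus lasts longer than $R/2$, so $a$ becomes inactive and $b$ is the new carrier. A cycle multiplies both the reserve and the lead of the carrier by $\Lambda$.

The full schedule starts with zero reserves, pushes $y_1$ on $[0,1]$, and then runs $M$ cycles. Cycle $\ell$ is a copy of cycle 1 dilated by $\Lambda^{\ell-1}$, with $y_1$ and $y_2$ exchanged when $\ell$ is even. The total duration satisfies
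$$T_M\to\infty,\qquad T_M\le C_0\Lambda^M,\tag{6}$$
where $C_0$ does not depend on $M$.

### 5.2 Realizing the Schedule

We use the following extension theorem [15, 6]; see also [2]. Let $H$ and $W$ be a scalar and a vector function on a subset of a Euclidean space. Suppose that, for all $x,x'$ in that subset,
$$\Big|H(x')-H(x)-\tfrac12\langle W(x)+W(x'),x'-x\rangle\Big|\le\frac{\rho_0}4|x'-x|^2-\frac{|W(x')-W(x)|^2}{4\rho_0}.\tag{7}$$
Then there is a function on the whole space, with $\rho_0$-Lipschitz gradient, whose value and gradient on the subset are $H$ and $W$.

**Lemma 8 (Interpolation).** Let $y$ and $w$ be Lipschitz curves in $\mathbb R^k$. Suppose that $\dot y_i$ and $\dot w_i$ are the indicators of sets $A_i$ and $P_i$, where $P_i\subset A_i$ and the $P_i$ are disjoint. Then some function on $\mathbb R^{d+k}$ with $\rho_0$-Lipschitz gradient has gradient $(0,w(t))$ at $(t\mathbf 1,y(t))$ for every $t$.

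*Proof.* Prescribe the values by $\dot H=\langle w,\dot y\rangle$. Fix $t<t'$, and let $p_i\le a_i$ be the measures of $P_i\cap[t,t']$ and $A_i\cap[t,t']$. The expression inside the absolute value in (7) equals
$$\sum_i\int_{A_i\cap[t,t']}\Big(w_i(v)-\frac{w_i(t)+w_i(t')}2\Big)\mathrm dv .$$
The integral over $P_i\cap[t,t']$ vanishes, because $\dot w_i$ is the indicator of $P_i$. Elsewhere, the integrand is at most $p_i/2$ in magnitude. It therefore suffices to prove
$$\sum_i\big(p_i^2+2\rho_0p_i(a_i-p_i)\big)\le\rho_0^2\,d\,(t'-t)^2+\rho_0^2\sum_ia_i^2 .$$
Disjointness gives $\sum_ip_ia_i\le(t'-t)^2$, and we have $\rho_0^2d=1-\rho_0^2$. So the right side minus the left side is at least
$$\sum_i(a_i-p_i)\big((1-2\rho_0)p_i+\rho_0^2a_i\big)\ge(1-\rho_0)^2\sum_i(a_i-p_i)p_i\ge0.\qquad∎$$

For our schedule, let $\bar y_i(t)$ and $w_i(t)$ be the total times in $[0,t]$ during which $i$ is active and pushed, respectively. Put $\bar x(t)=(t\mathbf 1,\bar y(t))$. Then $R_i=(1+\sigma)w_i-\bar y_i$. Lemma 8 gives $\bar h\in\mathcal H(\rho_1)$ with
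$$\nabla\bar h(\bar x(t))=(0,(1+\sigma)w(t)).\tag{8}$$

We work on $[0,T_M]$ and rescale at the end. Until then, the coefficient $9n$ in $f[h]$ is replaced by $9nT_M$, so that $z(t)=t\mathbf 1$ throughout. For any $h\in\mathcal H(\rho)$ that satisfies (8) in place of $\bar h$, we have $\partial_{y_i}f[h](\bar x)=-R_i$. Hence $\bar x$ is a solution for $f[h]$.

### 5.3 Local Models at the Releases

Apply Lemma 8 on $\mathbb R$ with $k=1$ and $y=w=t_+=\max\{t,0\}$. This gives $Q:\mathbb R^d\times\mathbb R\to\mathbb R$ with $\rho_0$-Lipschitz gradient and
$$Q(0)=0,\qquad\nabla Q(t\mathbf 1,t_+)=(0,t_+).$$

Suppose that $i$ is released at time $t^\circ$ while $F$ is active. We include the initial release, for which $t^\circ=0$ and $F=\emptyset$. Put $x^\circ=\bar x(t^\circ)$ and
$$\theta(z,y)=\frac\lambda d\sum_{j\in F}y_j+\Big(1-\frac{\lambda|F|}d\Big)\frac{\langle\mathbf 1,z\rangle}d .$$
The *local model with shift $\varsigma$* is
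$$h^\varsigma(x)=\bar h(x^\circ)+\langle\nabla\bar h(x^\circ),x-x^\circ\rangle+(1+\sigma)\,Q\big((\theta(x-x^\circ)+\varsigma)\mathbf 1,\ y_i-y_i^\circ\big).$$
In this model, coordinate $i$ reads the time from $\theta$, and so inherits the leads of $F$.

With $v=|F|/d\in[0,1]$, convexity in $v$ gives
$$d\,|\nabla\theta|^2=\lambda^2v+(1-\lambda v)^2\le\lambda^2+(\lambda-1)^2 .$$
Since $\theta$ does not involve $y_i$, it follows that $\nabla h^\varsigma$ is $\rho_1$-Lipschitz.

Near $t^\circ$, we have $\theta(\bar x(t)-x^\circ)=t-t^\circ$ and $\bar y_i(t)-y_i^\circ=(t-t^\circ)_+$. Hence the unshifted model and $\bar h$ have the same gradients, and thus the same values, along this part of $\bar x$.

Assign the radius $r^\circ=r\Lambda^{\ell-1}$ to each release in cycle $\ell$, and $r^\circ=r$ to the initial release. Choose $r\in(0,1)$, independently of $M$, so that the intervals $|t-t^\circ|\le r^\circ$ are disjoint and contain no other switch or change of activity. For releases in a cycle, we also require these intervals to lie in the interior of its routine.

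Take $\beta$ from Lemma 6 with $\chi=\rho-\rho_1$. Define $h_0$ by gluing the unshifted model into $\bar h$ on each ball $B(x^\circ,r^\circ)$. The balls are disjoint, so $h_0\in\mathcal H(\rho)$. It still satisfies (8).

Let $s>0$ be a small constant, independent of $M$. Define $h_m$ in the same way, but use the shift $s\Lambda^m$ at the last release of cycle $m$. A shift $\varsigma$ changes the gradient of the model by $O(\varsigma)$ and its value by $O(\varsigma|x-x^\circ|+\varsigma^2)$. Lemma 6 therefore applies for small $s$. It gives $h_m\in\mathcal H(\rho)$, and
$$|\nabla h_m-\nabla h_0|\le C_1s\Lambda^{m-1},\tag{9}$$
where $C_1$ does not depend on $s$, $m$ or $M$. The functions $h_m$ and $h_0$ differ only in the ball of that release.

### 5.4 Response of the Flow

Fix $m\in\{0,\dots,M\}$ and any solution $x$ for $f[h_m]$ from $0$. Put $\delta=x-\bar x$. Its $z$-part vanishes, and we write $\delta_i$ for its $y_i$-entry. The *window* of a release is the interval $|t-t^\circ|\le\beta r^\circ/(2\sqrt n)$. On the window, $|\bar x-x^\circ|\le\beta r^\circ/2$.

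**Lemma 9 (One Release).** Consider a release of $i$ within a cycle, with shift $\varsigma$. Suppose that, throughout its window, $x$ lies in the inner ball and $\delta_j=\tau_j$ is constant for each $j\in F$. Put
$$\tau=\frac\lambda d\sum_{j\in F}\tau_j+\varsigma.$$
Suppose also that $|\tau|$, and $|\delta_i|$ at the start of the window, are less than a quarter of the window's length. Then $\delta_i=\tau$ at the end of the window.

*Proof.* Let $v=t-t^\circ+\tau$ and $\zeta=y_i-y_i^\circ$. Since $R_i(t^\circ)=0$,
$$\dot\zeta\in-\operatorname{Sign}\Gamma(v,\zeta),\qquad\Gamma(v,\zeta)=\zeta-(1+\sigma)\,\partial_{d+1}Q(v\mathbf 1,\zeta).$$
The function $\Gamma$ is strictly increasing in $\zeta$, and $\Gamma(v,v_+)=-\sigma v_+$.

For $v\le0$, the sign of $\Gamma$ is the sign of $\zeta$. So $\zeta$ moves to $0$ at unit speed, arrives before $v=0$, and stays there until $v=0$. For $v>0$, the speed limit gives $\zeta\le v$. Hence $\Gamma(v,\zeta)\le-\sigma v<0$, which forces $\zeta=v$. Since $\bar y_i-y_i^\circ=t-t^\circ$ at the end of the window, $\delta_i=\tau$ there. ∎

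*Proof of Proposition 1.* **The initial push.** On the window of the initial release, the speed limit keeps $x$ in the inner ball. The argument for $v>0$ in Lemma 9 gives $\delta_1=0$ there. Lemma 2(b), applied to the other $d$ coordinates of $y$, then gives $\delta=0$.

At later times in $(0,1]$, we have $R_1>0$. So if $\delta=0$ at such a time, then $\delta_1=0$ a little longer, and Lemma 2(b) again gives $\delta=0$. Thus $\delta=0$ on $[0,1]$.

**The cycles.** Let $\tau^{(\ell)}=s\Lambda^\ell$ if $1\le m\le\ell$, and $\tau^{(\ell)}=0$ otherwise. Put $B=(1+2C_1)/(1-\rho\sqrt d)$. We claim that, at the end of cycle $\ell$,
$$\delta_{\rm carrier}=\tau^{(\ell)},\qquad\|\delta\|_\infty\le Bs\Lambda^\ell.\tag{10}$$
We have just proved this for $\ell=0$. Assume it for $\ell-1$.

Since $z_1=t$, the curve $x$ can meet the modified ball only during cycle $m$. By (9), both $x$ and $\bar x$ are $e$-solutions for $f[h_0]$ during cycle $\ell$, with $e=C_1s\Lambda^{\ell-1}$.

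Call a coordinate *protected* during the following intervals of the cycle:

- the old carrier, during the routine;
- the new carrier, from the end of its last window to the end of the cycle;
- any coordinate, from the end of one of its windows to the end of any later window within that period of its activity.

These are finitely many compact intervals on which the relevant reserve is positive. By scaling, that reserve is at least $R_*\Lambda^\ell$, where $R_*>0$ does not depend on $\ell$ or $M$. Moreover,
$$\big|\partial_{y_j}f[h_m](x)+R_j\big|\le2|\delta|+e .$$
We can therefore fix $s$ so small that the following holds: as long as $\|\delta\|_\infty\le2Bs\Lambda^\ell$, each protected coordinate has a negative partial derivative at $x$. It then moves at unit speed, so its entry of $\delta$ is constant.

During the routine, the old carrier thus keeps the error $\tau^{(\ell-1)}$. Lemma 2(b) for the other $d$ coordinates of $y$ gives $\|\delta\|_\infty\le Bs\Lambda^{\ell-1}$. This is strictly below the assumed bound, so by continuity it holds throughout the routine.

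Now consider the releases of the routine in chronological order. At each of them, the coordinates in $F$ are protected, and both $|\delta|$ and $|\tau|$ are $O(s\Lambda^\ell)$. The inner radius and the window length are fixed multiples of $\Lambda^\ell$. So Lemma 9 applies if $s$ is small enough, independently of $\ell$, $m$ and $M$.

The errors therefore obey rule (5), with the shift added at the last release when $\ell=m$. By Lemma 7, the new carrier has error $\Lambda\tau^{(\ell-1)}$, plus $s\Lambda^m$ if $\ell=m$. This equals $\tau^{(\ell)}$.

For the rest of the cycle, the new carrier is protected. Lemma 2(b) and the same continuity argument give $\|\delta\|_\infty\le Bs\Lambda^\ell$. This proves (10).

**Rescaling.** At time $T_M$, the carrier has error $0$ if $m=0$, and $s\Lambda^M$ if $m\ge1$. Replace each $h_m$ by $T_M^{-2}h_m(T_M\,\cdot)$. By (6), property 2 holds with $\Delta=\min\{1,s/C_0\}$. Property 1 holds with $J_m$ equal to the rescaled interval $|t-t^\circ|\le r^\circ$ of the shifted release. Property 3 follows from (9), which now gives $|\nabla h_1-\nabla h_0|\le C_1s/T_M$. ∎

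## 6 Conclusion

On smooth strongly convex functions, the signed gradient flow can be followed to every accuracy with a uniformly bounded number of queries exactly when $\kappa\le\kappa_n$. Whenever this is possible, the forward Euler scheme does it. Above the threshold, higher-order derivatives, adaptive steps and randomization do not help.

We have not optimized the exponent $\gamma$ or the constant $\varepsilon_0$. The third derivatives of our smooth instances are not bounded uniformly in $N$, and it remains open how the query complexity grows with a given bound on them.

## Appendix A: Proofs of the Auxiliary Lemmas

*Proof of Lemma 1.* By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a curve $x$ with $|\dot x_i|\le1$. If $\partial_if(x(t))\ne0$, then $\dot x_i^j=-\operatorname{sign}\partial_if(x(t))$ on a fixed neighborhood of $t$ for all large $j$. So $x$ solves (3), and it reaches $x^\star$ at some time $T$.

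Put $E_j=f_j(x^j)-\min f_j$. Then $E_j(T)\to0$ and $\dot E_j\le-\sqrt{2\mu E_j}+2ne_j$. Hence $\sup_{t\ge T}E_j\to0$. Strong convexity and the convergence of the minimizers give uniform convergence on $[T,\infty)$. ∎

*Proof of Lemma 5.* We use a Grönwall argument familiar from rate-independent systems [10]. For two solutions, let $E=\langle\delta,g'-g\rangle\ge\mu|\delta|^2$. Both $\nabla^2f(x)\delta$ and $\nabla^2f(x')\delta$ equal $g'-g+O(|\delta|^2)$, and the velocities are bounded. Therefore
$$\dot E=2\langle\dot\delta,g'-g\rangle+O(|\delta|^2).$$
The first term is nonpositive because $\operatorname{Sign}$ is monotone. So $\dot E\le C_fE$, and $E$ stays zero if it starts at zero. ∎

*Proof of Lemma 6.* We use a logarithmic cutoff. Let $\psi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $\xi=x-x^\circ$, set
$$\psi(x)=\psi_0\Big(\frac{\log(r/|\xi|)}{\log(1/\beta)}\Big).$$
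For small $\beta$, we have $|\nabla\psi|\le\chi/(9|\xi|)$ and $\|\nabla^2\psi\|\le\chi/(9|\xi|^2)$.

These derivatives vanish unless $|\xi|\ge\beta r$. In that region, $D=\tilde h-h$ satisfies $|\nabla D|\le3|\xi|$ and $|D|\le3|\xi|^2$. The glued function has a locally Lipschitz gradient, and almost everywhere its Hessian is
$$(1-\psi)\nabla^2h+\psi\nabla^2\tilde h+\nabla\psi\,\nabla D^\top+\nabla D\,\nabla\psi^\top+D\,\nabla^2\psi .$$
Its norm is at most $\rho'+\chi$. ∎
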